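# One Step Suffices: A Short Analysis of Greedy Information Gathering with Peers

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of selecting data providers under a budget when every selected provider must be scored against a selected peer. The main theorem of Radanovic, Singla, Krause, and Faltings (2018) is an approximation guarantee for their algorithm PPCGreedy. We prove this guarantee, with the same hypotheses and the same constant, by examining a single step of the algorithm: the one taken where a potential function is smallest. No recurrence has to be solved and no stopping time has to be defined. The argument also avoids an inequality of the original proof that can fail late in a run. As a by-product, we obtain a better constant in terms of the number of peers, and we show that it is asymptotically exact.

## Introduction

Crowdsourced data, such as air-quality readings from private sensors, can rarely be checked against ground truth. Peer-prediction mechanisms (Miller, Resnick, and Zeckhauser 2005) instead pay a provider by comparing her report with that of a correlated peer. A data collector who uses them cannot recruit providers in isolation, and the price of each provider depends on who else is recruited.

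Radanovic et al. (2018) cast the collector's task as submodular maximization on a graph of peers. Their algorithm, PPCGreedy, repeatedly buys the affordable pair of peers with the best ratio of utility to cost. Their main result (Theorem 2 in their paper) bounds its approximation ratio. The proof passes to the optimum of a relaxed problem, derives a recurrence, unrolls it into a product, bounds the product by Jensen's inequality, and estimates the budget left at termination.

We know of no later proof of that theorem. The natural benchmark is therefore the shortest analysis of the ordinary knapsack greedy algorithm, adapted to pairs (Feldman, Nutov, and Shoham 2020, Lemmas 4 and 5; see also Baliga, Xie, and Byju 2026, Proposition 7). That analysis does without Jensen's inequality. It still cuts the run at the first moment when a relevant item no longer fits, unrolls a recurrence up to that moment, and treats separately the runs that have no such moment.

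### Overview of Our Approach

We weight the gap to the optimum by an exponential of the money spent, and look only at a set of the run where this quantity is smallest. As long as every pair is affordable, a greedy step decreases it. The minimizer must therefore have spent nearly the whole budget, and comparing it with the empty set gives the theorem. This paper provides:

- A proof of the guarantee in which one extremal choice replaces the cut, the unrolling, and the separate case. It uses two classical inequalities, diminishing returns and $1-x<e^{-x}$, once each.
- A small example on which the recurrence of the original proof fails.
- A stronger constant from the same proof, with matching instances.

The main proof is given in full in Section 'Algorithm' and uses none of the supplementary results, which are proved in the appendix.

## Problem Statement

We use the model of Radanovic et al. (2018).

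### Nodes and Utility

Let $V$ be a finite set of nodes, and let $f:2^V\to\mathbb R_{\ge0}$ be monotone and submodular with $f(\emptyset)=0$. Write $f(z|S)=f(S\cup z)-f(S)$. If sets $z_1,\dots,z_k$ cover a set $T$, then

$$f(T)-f(S)\le\sum_{i=1}^k f(z_i|S).\tag{1}$$

Indeed, adding the sets to $S$ one after another reaches utility at least $f(T)$ by monotonicity, and the $i$-th addition gains at most $f(z_i|S)$ by submodularity.

### Peers and Payments

Peers are the adjacent nodes of an undirected graph $G=(V,E)$ without isolated nodes. We call the edges *pairs* and treat them as two-element sets. The set of peers of $v$ is $\mathcal N_v$, and $\omega=\max_v|\mathcal N_v|$. When $v$ is scored against a peer $u$, it receives an expected payment $p(v,u)>0$, which may differ from $p(u,v)$.

### Optimization Problem

A set $S$ is *feasible* if each of its nodes has a peer in $S$. Its cost is then

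$$c(S)=\sum_{v\in S}\ \max_{u\in S\cap\mathcal N_v}p(v,u).$$

Given a budget $B>0$, let $\mathrm{OPT}$ be a feasible set of largest utility among those with $c(S)\le B$.

## Methodology

PPCGreedy works with an additive substitute for $c$ and a reduced budget. We recall both.

### Modular Cost

Let $c_m(v)=\min_{u\in\mathcal N_v}p(v,u)$ and $c_M(S)=\sum_{v\in S}c_m(v)$. A term-by-term comparison gives

$$c_M(\mathrm{OPT})\le c(\mathrm{OPT})\le B.\tag{2}$$

### Slope and Reduced Budget

Extend $c$ to a function $c_e$ on all subsets by charging $c_m(v)$ for each selected node $v$ that has no selected peer. The *slope* and the *reduced budget* are

$$\alpha=1-\min_{S\subseteq V,\ v\notin S}\frac{c_m(v)}{c_e(S\cup\{v\})-c_e(S)},\qquad B'=(1-\alpha)B.$$

The following fact explains this choice of $B'$. It is due to Radanovic et al. (2018), and we reprove it in the appendix for completeness.

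**Lemma 1.** *The slope is well defined and lies in $[0,1)$. Every feasible set $S$ with $c_M(S)\le B'$ has $c(S)\le B$.*

## Algorithm

Call a pair $z$ a *candidate* at $S$ if $z\not\subseteq S$ and $c_M(S\cup z)\le B'$.

> **Algorithm 1: PPCGreedy** (Radanovic et al. 2018)
>
> 1. Start with $S=\emptyset$.
> 2. While there is a candidate, choose one, $z$, that maximizes $f(z|S)/c_M(z\setminus S)$, and replace $S$ by $S\cup z$. Ties are broken arbitrarily.
> 3. Output $A=S$.

The output is a union of pairs, so it is feasible, and by Lemma 1 it respects the budget $B$. A set is *visited* if it is the value of $S$ at some point of the run. In particular, $\emptyset$ and $A$ are visited.

### Analysis

**Theorem 1** (Radanovic et al. 2018, Theorem 2). *Suppose that $c_m(u)\le r\,c_m(v)$ whenever $u$ and $v$ are peers, and that $\gamma=\max_{v\in V}c_m(v)/B'\in(0,\frac12)$. Then*

$$f(A)\ge\Big(1-e^{-\frac{(1-\alpha)(1-2\gamma)}{1+r}}\Big)f(\mathrm{OPT}).$$

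*Proof.* Put $K=(1+r)B$ and $g(S)=f(\mathrm{OPT})-f(S)$. We may assume $g(A)>0$. Choose a visited set $S$ that minimizes

$$\Phi(S)=g(S)\,e^{c_M(S)/K}.$$

By monotonicity, $g(S)\ge g(A)>0$. It suffices to show that $c_M(S)>(1-2\gamma)B'$, because then

$$g(A)\,e^{(1-2\gamma)B'/K}\le\Phi(S)\le\Phi(\emptyset)=f(\mathrm{OPT}),$$

which rearranges to the theorem.

Suppose instead that $c_M(S)\le(1-2\gamma)B'$. A pair costs at most $2\gamma B'$, so every pair not contained in $S$ is a candidate. There is such a pair, since $g(S)>0$ forces $S\ne V$. The algorithm thus moves on to a set $S'$, spending some $\delta>0$ and gaining $\rho\delta$, where $\rho\ge0$. Every pair $z$ satisfies $f(z|S)\le\rho\,c_M(z)$: by the greedy rule if $z\not\subseteq S$, and trivially otherwise.

For each $v\in\mathrm{OPT}$ take a pair $z_v\ni v$. It costs at most $(1+r)c_m(v)$, so (1) and (2) give

$$g(S)\le\sum_{v\in\mathrm{OPT}}f(z_v|S)\le\rho\sum_{v\in\mathrm{OPT}}c_M(z_v)\le\rho K.\tag{3}$$

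Hence

$$g(S')=g(S)-\rho\delta\le(1-\delta/K)\,g(S)<e^{-\delta/K}g(S).$$

This says that $\Phi(S')<\Phi(S)$, contradicting the choice of $S$. $\square$

**Example: a late step.** We used (3) only at a set where all pairs are affordable. The original proof uses the corresponding bound at every step until termination, and there it can fail. Take $B=9$ and three disjoint pairs whose nodes are paid $2$, $4$, and $1$ each, respectively. Let $f$ be additive, with totals $5$, $8$, and $0$ on these pairs. Then $\alpha=0$, $r=1$, $\gamma=4/9$, and the optimum is $8$ under both $c$ and $c_M$.

The algorithm buys the first pair, can no longer afford the second, and buys the third. At that last step $\rho=0$, although $g(S)=3$. The original argument can be repaired by cutting the run earlier. In the proof above the issue does not arise.

### A Sharper Constant

The proof uses the value of $K$ only through the fact that some family of pairs of total modular cost at most $K$ covers $\mathrm{OPT}$. Taking a minimal cover in (3) improves the bound.

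**Corollary 1.** *Theorem 1 remains true when $1+r$ is replaced by*

$$\kappa=\frac{\omega(1+r)}{\omega+r}\le\min\{\omega,\,1+r\}.$$

Thus, for fixed $\alpha$, $\gamma$, and $\omega$, the guarantee stays bounded away from zero however unequal the costs of peers are. When individual costs are small relative to the budget, no further improvement is possible.

**Theorem 2.** *Fix $\alpha\in[0,1)$, $r\ge1$, and an integer $\omega\ge2$. There is a sequence of instances with these parameters on which $\gamma\to0$ and $f(A)/f(\mathrm{OPT})\to1-e^{-(1-\alpha)/\kappa}$.*

## Related Work

**Selection with peers.** The model, the algorithm, Theorem 1, and the idea of attaching a peer to each optimal node at the price of a factor $1+r$ are all due to Radanovic et al. (2018). Borradaile, Heeringa, and Wilfong (2009) study the knapsack problem in which every chosen vertex needs a chosen neighbor. They note that an analysis by edges counts vertices repeatedly, and they decompose solutions into stars. The minimal cover behind Corollary 1 is such a decomposition.

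**Budgeted submodular maximization.** Inequality (1) underlies the greedy analysis of Nemhauser, Wolsey, and Fisher (1978). Its use with utility-to-cost ratios, as in (3), goes back to Wolsey (1982), Khuller, Moss, and Naor (1999), and Sviridenko (2004). Applying $1-x\le e^{-x}$ to a single step is also standard (e.g., Feldman, Nutov, and Shoham 2020). Our instances for Theorem 2 use the familiar device of decoy items that erode the optimum evenly, as in Kulik, Schwartz, and Shachnai (2021). Srivastava and Teng (2026) give bounds of a similar form for supermodular costs of bounded curvature, without peer constraints.

**Potential functions.** Potentials that weigh the remaining gap exponentially against the resources used are well known. They appear in the derivation of greedy set cover by Young (1995) and in the Lyapunov framework of Du (2022). We claim neither this kind of potential nor the inequalities above. Our simplification is structural: passing to a minimizer of the potential over the whole run settles the compounding of gains, the affordability of pairs, and termination together.

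## Conclusion

We have derived the approximation guarantee of PPCGreedy from one greedy step at one extremal set. In this proof, the peer constraint matters through the cost of a single pair and the cost of covering the optimum by pairs. A sharp bound on the latter yields the exact worst-case ratio of the algorithm in the limit of small individual costs.

## Appendix: Proofs of the Supplementary Results

### Proof of Lemma 1

**Statement:** *The slope is well defined and lies in $[0,1)$. Every feasible set $S$ with $c_M(S)\le B'$ has $c(S)\le B$.*

*Proof.* When $v$ joins a set, its own term in $c_e$ is at least $c_m(v)$. The term of any other node $u$ stays the same, changes from $c_m(u)$ to $p(u,v)\ge c_m(u)$, or becomes a maximum over a larger set. So $c_e$ grows by at least $c_m(v)>0$, and each of the finitely many ratios defining $\alpha$ lies in $(0,1]$.

By the definition of $\alpha$, this growth is at most $c_m(v)/(1-\alpha)$. Building $S$ one node at a time gives $c(S)=c_e(S)\le c_M(S)/(1-\alpha)\le B$. $\square$

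### Proof of Corollary 1

**Statement:** *Theorem 1 remains true when $1+r$ is replaced by $\kappa=\omega(1+r)/(\omega+r)$.*

*Proof.* Since $\mathrm{OPT}$ is feasible, it is a union of pairs. Let $F$ be an inclusion-minimal family of pairs with this union. By minimality, each $z\in F$ can be written as $\{v,u\}$, where $v$ lies in no other member of $F$. Assign to $z$ the charge $c_m(v)+c_m(u)/\omega$. A node lies in at most $\omega$ pairs, so the charges sum to at most $c_M(\mathrm{OPT})\le B$.

Let $t=c_m(u)/c_m(v)\le r$. The ratio of $c_M(z)$ to the charge of $z$ is $\omega(1+t)/(\omega+t)$. This is nondecreasing in $t$, and so is at most $\kappa$. Hence $\sum_{z\in F}c_M(z)\le\kappa B$. The proof of Theorem 1 now applies with $K=\kappa B$ and with the sums in (3) taken over $F$. $\square$

### Proof of Theorem 2

**Statement:** *Fix $\alpha\in[0,1)$, $r\ge1$, and an integer $\omega\ge2$. There is a sequence of instances with these parameters on which $\gamma\to0$ and $f(A)/f(\mathrm{OPT})\to1-e^{-(1-\alpha)/\kappa}$.*

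*Proof.* For a positive integer $k$, put $B=k(\omega+r)$ and $K=\kappa B=k\omega(1+r)$. The graph is the disjoint union of:

- $k$ stars with $\omega$ leaves each, in which a center is always paid $r$ and a leaf is paid $1$;
- $\lceil B\rceil$ *decoy* pairs, whose nodes are paid $1$;
- a path $x,y,w$, on which all payments are $1$ except $p(y,w)=1/(1-\alpha)$.

Thus $c_m$ equals $r$ at the centers and $1$ elsewhere. The difference $c_e(S)-c_M(S)$ is $\alpha/(1-\alpha)$ if $y,w\in S$, and zero otherwise. So the slope is $\alpha$, the largest cost ratio between peers is $r$, and the maximum degree is $\omega$. Also, $\gamma=r/B'\to0$ as $k\to\infty$.

To define $f$, attach an event of a probability space to each node. The events of the leaves partition the space into $k\omega$ equally likely parts. The two nodes of a decoy share an event of probability $q=2/(K-1)$, and these events are mutually independent and independent of the partition. All other nodes have the empty event. Let $f(S)$ be the probability of the union of the events of $S$. This is a coverage function, so it is monotone and submodular. The stars together cost $B$ and have utility $1$, so $f(\mathrm{OPT})=1$.

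Suppose that $S$ is a union of decoys, and let $g=1-f(S)>0$. The utility-to-cost ratio is $g/(K-1)$ for a new decoy, $g/K$ for a pair in a star, and $0$ for a pair in the path. Each of these pairs costs at least $2$, and a decoy costs exactly $2$. The algorithm therefore buys $\lfloor B'/2\rfloor$ decoys and stops. Since $B'/K=(1-\alpha)/\kappa$, as $k\to\infty$ we obtain

$$f(A)=1-\Big(1-\frac{2}{K-1}\Big)^{\lfloor B'/2\rfloor}\longrightarrow1-e^{-(1-\alpha)/\kappa}.\qquad\square$$
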